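\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\epsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ws}{\mathbf{w}^{*}}
\newcommand{\hw}{\widehat{\mathbf{w}}}
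\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\mat}{\mathrm{Mat}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\poly}{\mathrm{poly}}

\title{Robust Learning of Gaussian Single-Index Models\\ with Optimal Excess Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single-index model (SIM) predicts a label by $\sigma(\w\cdot\x)$, for a known link $\sigma$ and an unknown unit vector $\w$. We consider proper agnostic learning of SIMs under the square loss and Gaussian inputs, for general links with a square-integrable derivative. The best previous algorithm has error $O(\opt)+\eps$ and uses $\tilde O(d^{\lceil k^*/2\rceil}+d/\eps)$ samples, where $k^*$ is the information exponent of $\sigma$. We give an efficient algorithm whose approximation ratio tends to $1$ as $\opt\to0$. It uses $O(d^{k_g/2})+\tilde O(d/\eps)$ samples, where $k_g\le k^*$ is the generative exponent, which matches the dimension dependence of the statistical query (SQ) lower bound for clean labels.

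We also determine, for every link, how much error beyond $\opt$ an efficient proper learner must incur when $\opt$ is below a constant. The answer is an explicit function of the Hermite coefficients, which we attain algorithmically and match with an SQ lower bound. For the ReLU and the absolute value it is $\Theta(\opt^2)$. Error $\opt+\eps$ is attainable in this regime if $\sigma''$ is square-integrable, and is SQ-hard at every noise level otherwise. Finally, for each fixed $\eta>0$, we obtain error $(1+\eta)\opt+\eps$ in polynomial time with no restriction on $\opt$.
\end{abstract}

\section{Introduction}

Single-index models (SIMs) are the simplest regression models with hidden low-dimensional structure. They have the form $\sigma(\w\cdot\x)$, with a link function $\sigma:\R\to\R$ and a hidden direction $\w$. Efficient learners for monotone Lipschitz links go back to~\cite{KS09,KKKS11}. For non-monotone links and Gaussian inputs, the cost of learning depends on the Hermite expansion of $\sigma$. Gradient methods on the square loss are governed by the \emph{information exponent}~\cite{BGJ21,DNGL23}. Transforming the labels can reduce the cost~\cite{MM18,CM20}, down to a limit set by the \emph{generative exponent}~\cite{DPLB24}.

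These results concern clean or randomly perturbed labels. We work in the agnostic model, where the labels are arbitrary and the learner competes with the best SIM.

\begin{problem}[Robustly Learning Gaussian SIMs]\label{prob}
Let $\D$ be a distribution of $(\x,y)\in\R^d\times\R$ with $\x\sim\N(0,\mathbf I_d)$ and $\E[y^2]<\infty$. Write $\Ls(\w)=\E[(y-\sigma(\w\cdot\x))^2]$, let $\ws$ minimize $\Ls$ over $\Sp$, and set $\opt=\Ls(\ws)$. Given $\eps>0$ and i.i.d.\ samples from $\D$, find $\hw\in\Sp$ whose \emph{excess error} $\Ls(\hw)-\opt$ is small with high probability.
\end{problem}

In the worst case, excess error $\eps$ is out of reach of efficient statistical query (SQ) algorithms, even for the ReLU and the sigmoid~\cite{DKZ20,GGK20,DKPZ21}. The usual goal has therefore been error $C\,\opt+\eps$. It has been reached for increasingly large classes of monotone links~\cite{DGKKS20,DKTZ22,WZDD23,ZWDD25,WZDD25}, and approximation schemes are known for ReLUs~\cite{DGKKS20,LWY26}. For non-monotone links, the strongest result we know of is due to Wang, Zarifis, Diakonikolas and Diakonikolas~\cite{WZDD24}, whose class of links we adopt. Below, $z\sim\N(0,1)$ and $h_j$ is the normalized Hermite polynomial of degree $j$.

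\begin{assumption}[Family of Link Functions]\label{assm}
The link $\sigma=\sum_{j\ge1}c_jh_j$ satisfies:
\begin{enumerate}
\item[(i)] $\E[\sigma(z)^2]=\sum_jc_j^2=1$;
\item[(ii)] $L^2:=\E[\sigma'(z)^2]=\sum_jjc_j^2<\infty$;
\item[(iii)] $B_4:=\E[\sigma(z)^4]<\infty$.
\end{enumerate}
Its information exponent is $k^*=\min\{j:c_j\ne0\}$. Its generative exponent is $k_g=\min\{j\ge1:\E[h_j(z)\mid\sigma(z)]\not\equiv0\}$.
\end{assumption}

The algorithm of~\cite{WZDD24} draws $\tilde O(d^{\lceil k^*/2\rceil}+d/\eps)$ samples and has error $O(L^2)\,\opt+\eps$, with $k^*$ and $c_{k^*}$ treated as constants. This leaves two gaps. First, with clean labels the right dependence on the dimension is $d^{\max\{1,k_g/2\}}$~\cite{DPLB24}. We always have $k_g\le k^*$, and every polynomial has $k_g\le2$, however large its information exponent. Second, worst-case hardness of $\opt+\eps$ does not say that a constant factor must be lost, particularly when the model fits the data well. We therefore ask:

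\begin{center}
\emph{For a given link, how close to $\opt$ can an efficient learner get,\\ and does it need more samples than it would with clean labels?}
\end{center}

Our answer is expressed through the following function of the link:
\begin{equation}\label{eq:Gamma}
\Gamma(\tau)=\sup\Big\{\frac1K:\ K\ge1,\ \tau S(K)\ge1\Big\},\qquad\text{where }S(K)=\sum_{j\ge1}c_j^2\min\{j,K\}^2 .
\end{equation}
Here $K$ is real and $\sup\emptyset=0$. Every link satisfying Assumption~\ref{assm} has $\Gamma(\tau)=o(\tau)$ as $\tau\to0$. Our main result is the following (see Theorem~\ref{thm:main} and Corollary~\ref{cor:main} for the full statement).

\begin{theorem}[Main Result, Informal]\label{thm:inf}
Under Assumption~\ref{assm}, there is a polynomial-time algorithm that draws $O_\sigma(d^{k_g/2})+\tilde O_\sigma(d/\eps)$ samples and, with high probability, returns $\hw\in\Sp$ with $\Ls(\hw)\le O_\sigma(\opt)+\eps$. Moreover,
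\[
\Ls(\hw)\le(1+o(1))\,\opt+\eps\qquad\text{as }\opt\to0,
\]
uniformly in $d$ and $\eps$. If $\sigma'$ grows at most polynomially and $\opt$ is below a constant $\tau_\sigma>0$, then
\[
\Ls(\hw)\le\opt+\Gamma(C_\sigma\opt)+\eps .
\]
Without the growth condition, the last bound holds with $d/\eps^4$ in place of $d/\eps$.
\end{theorem}

The excess term is optimal for \emph{every} link, up to the constant inside $\Gamma$ (see Theorem~\ref{thm:sq}).

\begin{theorem}[SQ Lower Bound, Informal]\label{thm:sq-inf}
Under Assumption~\ref{assm}, for each $p$ there is $c>0$ such that the following holds for all $\tau\le c$. A proper SQ learner that has excess error below $\Gamma(c\tau)$ whenever $\opt\le\tau$ needs either $2^{d^{1/4}}$ queries or tolerance below $d^{-p}$.
\end{theorem}

The table gives the resulting excess error for small $\opt$, omitting the additive $\eps$. In each row the bound of~\cite{WZDD24} is $O(\opt)$.

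\begin{center}
\begin{tabular}{lc}
\toprule
Link (after centering and scaling) & Optimal excess error\\
\midrule
$\E[\sigma''(z)^2]<\infty$: polynomials, sigmoid, GELU, softplus, cosine & $0$\\
ReLU, leaky ReLU, $|z|$ & $\Theta(\opt^2)$\\
$\sum_{j>K}c_j^2=\Theta(K^{-s})$ with $1<s<2$ & $\Theta(\opt^{1/(2-s)})$\\
\bottomrule
\end{tabular}
\end{center}

The first row is one side of a dichotomy. If $\E[\sigma''(z)^2]=\infty$, then no efficient proper SQ learner reaches $\opt+\eps$, however small the constant that bounds $\opt$ (Corollary~\ref{cor:dich}). As an example of both improvements, take $\sigma=h_j$. The earlier bound is error $O_j(\opt)+\eps$ from $\tilde O(d^{\lceil j/2\rceil}+d/\eps)$ samples. Ours uses $\tilde O_j(d/\eps)$ samples and has error $\opt+\eps$ whenever $\opt\le\tau_\sigma$.

At the price of a larger polynomial, the ratio can be brought close to $1$ at all noise levels.

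\begin{theorem}[Approximation Scheme]\label{thm:ptas}
Under Assumption~\ref{assm}, for each $\eta\in(0,1)$ there is an algorithm that draws $N=(d^{O_{\sigma,\eta}(1)}+\tilde O_\sigma(d/\eps))\log(1/\delta)$ samples and runs in time $\poly(N)$. For every $\D$, with probability at least $1-\delta$, it returns $\hw\in\Sp$ with $\Ls(\hw)\le(1+\eta)\opt+\eps$.
\end{theorem}

The constants in these theorems depend on the link, and our lower bound applies only to proper learners, as in Problem~\ref{prob}. Appendix~\ref{app:prior} compares the results with earlier work in more detail.

\subsection{Preliminaries}

We write $\|\cdot\|$ for the $L^2$ norm of a random variable or of a function of a standard Gaussian. We write $\|\cdot\|_2$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The angle between two vectors is $\theta(\cdot,\cdot)$, and $\mP_\w=\mathbf I-\w\w^\top$. The map $\clip_M$ projects $\R$ onto $[-M,M]$, and $\varphi$ is the standard normal density. Subscripts on $O(\cdot)$ and $\lesssim$ show what the hidden constant depends on. We assume $d\ge2$. Note that $L\ge1$. The Hermite tail of the link is $W(K)=\sum_{j>K}c_j^2$.

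Let $\mH_j(\x)$ be the normalized Hermite tensor, so that $h_j(\w\cdot\x)=\langle\mH_j(\x),\w^{\otimes j}\rangle$ for unit $\w$. We have $\|\langle\mH_j(\x),\mA\rangle\|\le\|\mA\|_F$ for every tensor $\mA$. Bessel's inequality gives $\sum_j\|\E[Y\mH_j(\x)]\|_F^2\le\|Y\|^2$ for every random variable $Y$. For unit vectors $\w,\w'$,
\begin{equation}\label{eq:lip}
\|\sigma(\w\cdot\x)-\sigma(\w'\cdot\x)\|^2=2\sum_jc_j^2\big(1-(\w\cdot\w')^j\big)\le L^2\theta(\w,\w')^2 .
\end{equation}
Put $G(\w)=\E[y\sigma(\w\cdot\x)]$. Since $\|\sigma(\w\cdot\x)\|$ is constant on the sphere,
\begin{equation}\label{eq:G}
\Ls(\w)-\opt=2\big(G(\ws)-G(\w)\big).
\end{equation}

A \emph{degree-$k$ witness} is a $1$-Lipschitz map $\cT:\R\to[-B,B]$ with $\lambda:=\E[\cT(\sigma(z))h_k(z)]>0$, where $k\ge1$. Necessarily $\lambda\le1$. There is a witness of degree $k_g$, and one of degree $k^*$ with $\lambda\ge|c_{k^*}|/2$ (Appendix~\ref{app:assm}). We fix a witness and allow $O_\sigma(\cdot)$ to depend on it. Running times count real arithmetic operations. The known univariate functions derived from $\sigma$, including its Gaussian smoothings, are evaluated at unit cost.

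\begin{fact}[Confidence Boosting; see~\cite{HS16}]\label{fact:boost}
Suppose each of $m$ independent points in a normed space is within distance $a$ of $\mu$ with probability at least $3/4$. Select the point with the smallest ball around it that contains more than half of the points. With probability at least $1-e^{-m/8}$, it is within distance $3a$ of $\mu$.
\end{fact}

The following properties of $\Gamma$ are proved in Appendix~\ref{app:assm}.

\begin{claim}\label{clm:Gamma}
\textup{(a)} $\Gamma(\tau)\le L^2\tau$, and $\Gamma(\tau)=o(\tau)$ as $\tau\to0$.
\textup{(b)} If $A\ge1$ and $A\Gamma(\tau)\le1$, then $A\Gamma(\tau)\le\Gamma(A^2\tau)$.
\textup{(c)} If $\|\sigma''\|<\infty$, then $\Gamma$ vanishes near $0$. Otherwise $\Gamma(\tau)>0$ for all $\tau>0$.
\textup{(d)} If $W(K)=\Theta(K^{-s})$ with $1<s<2$, then $\Gamma(\tau)=\Theta(\tau^{1/(2-s)})$ as $\tau\to0$.
\end{claim}

\subsection{Technical Overview}

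\noindent{\bf Initialization via Rectangular Unfolding}
A Lipschitz witness does not amplify the noise, so the tensor $\E[\cT(y)\mH_k(\x)]$ is within $\sqrt\opt$ of $\lambda(\ws)^{\otimes k}$. We unfold it into a $d\times d^{k-1}$ matrix and estimate the Gram matrix from two independent batches. This is a sample-split form of the estimator of~\cite{DLB25}, which builds on~\cite{ZT15} and was designed for labels that depend on a few directions. To handle arbitrary labels, we remove them from the analysis with the contraction principle and then decouple the Hermite tensors.

\smallskip
\noindent{\bf Optimization on a Sphere}
Let $\xi=y-\sigma(\ws\cdot\x)$. An analysis that uses only $\|\xi\|^2=\opt$ stops at angle about $\sqrt\opt$, and so loses a constant factor. We also use that $\ws$ is a \emph{minimizer}, so that to first order $\xi$ exerts no pull at $\ws$. The pull at nearby points is controlled by the curvature of $\w\mapsto\sigma(\w\cdot\x)$, which may be infinite.

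At distance $r$ from $\ws$ we therefore smooth the link at scale $r$, an idea used for monotone links in~\cite{ZWDD25}. The smoothing error and the remaining curvature are both controlled by $S(r^{-2})$. As a result, the gradient points toward $\ws$ as long as $\opt\cdot S(r^{-2})$ is small, which is the origin of~\eqref{eq:Gamma}. We take normalized steps of geometrically decreasing length, as in~\cite{Gof77}. Once the gradient stops being informative, the remaining steps are too short to do harm, so the algorithm need not know $\opt$.

\smallskip
\noindent{\bf Hiding a Small Rotation}
For the lower bound, we reveal a direction $\mathbf e_1$ and hide a better one at angle about $K^{-1/2}$ from it. The noise matches low-degree moments in the hidden direction, following~\cite{DKS17,DKPZ21,DIKR25}. With noise of variance $\tau$, the hidden direction gains about $\sqrt{\tau W(K)}$, while leaving $\mathbf e_1$ costs about $1/K$. If the tail of $\sigma$ dominates $S(K)$, the gain exceeds the cost. Otherwise the low degrees dominate, and we use them to cancel the cost by noise that depends only on $x_1$. The two cases together cover every link.

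\section{Initialization Procedure}\label{sec:init}

If $\sigma$ is even, set $\kappa=1$. Otherwise let $\kappa\in(0,1]$ be the norm of the odd part of $\sigma$, and fix a bounded odd function $\chi$ with $\|\chi\|\le1$ and $\E[\chi(z)\sigma(z)]\ge\kappa/2$. Clipping the normalized odd part gives such a $\chi$. Our target angle is the constant
\[
r_0=\kappa/(100L).
\]
Let $\mat(\cdot)$ reshape a tensor of order $k$ into a $d\times d^{k-1}$ matrix.

\begin{algorithm}[ht]
\caption{Two-Batch Tensor Unfolding}\label{alg:init}
\begin{algorithmic}[1]
\STATE {\bf Input:} Degree-$k$ witness $\cT$; $\delta$; sample access to $\D$
\STATE Average $\mat(\cT(y)\mH_k(\x))$ over two independent batches of size $n=\Theta_\sigma(d^{k/2}+d)$ to get $\widehat\mM_1,\widehat\mM_2$
\STATE Repeat Line 2 $\Theta(\log(1/\delta))$ times, and select $\mQ$ among the products $\widehat\mM_1\widehat\mM_2^\top$ by Fact~\ref{fact:boost}
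\STATE Compute a top unit eigenvector $\bu$ of $(\mQ+\mQ^\top)/2$
\STATE If $\sigma$ is not even, multiply $\bu$ by the sign of a boosted estimate of $\E[y\chi(\bu\cdot\x)]$ from $\Theta_\sigma(\log(1/\delta))$ fresh samples
\STATE {\bf Return:} $\w^0=\bu$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Initialization]\label{prop:init}
Algorithm~\ref{alg:init} uses $O_\sigma((d^{k/2}+d)\log(1/\delta))$ samples and polynomial time. With probability at least $1-\delta/2$:
\begin{enumerate}
\item[(a)] $\min_\pm\theta(\w^0,\pm\ws)\le10\sqrt\opt/\lambda+r_0/2$;
\item[(b)] if $\sqrt\opt\le\lambda r_0/20$, then $\w^0$ is within angle $r_0$ of a minimizer of $\Ls$.
\end{enumerate}
\end{proposition}

\paragraph{Signal in the Transformed Chow Tensor}
Let $\mM=\mat(\E[\cT(y)\mH_k(\x)])$. By Bessel's inequality, $\|\mM\|_F\le B$.

\begin{lemma}\label{lem:signal}
$\|\mM\mM^\top-\lambda^2\ws(\ws)^\top\|_2\le2\lambda\sqrt\opt+\opt$.
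\end{lemma}
\begin{proof}
We have $\E[\cT(\sigma(\ws\cdot\x))\mH_k(\x)]=\lambda(\ws)^{\otimes k}$ and $\|\cT(y)-\cT(\sigma(\ws\cdot\x))\|\le\sqrt\opt$. Bessel's inequality gives $\|\mM-\lambda\mat((\ws)^{\otimes k})\|_F\le\sqrt\opt$. Expanding $\mM\mM^\top$ finishes the proof.
\end{proof}

\paragraph{Concentration of the Gram Matrix}
We use two standard tools.

\begin{fact}\label{fact:tools}
\textup{(1) (Symmetrization and contraction~\cite[Chapters 4 and 6]{LT91})} Let $(t_i,U_i)$ be i.i.d.\ with $|t_i|\le B$, and let $\varepsilon_i$ be independent random signs. For every seminorm $|\cdot|_*$, we have $\E|\sum_i(t_iU_i-\E[t_iU_i])|_*\le2B\,\E|\sum_i\varepsilon_iU_i|_*$.

\textup{(2) (Chevet--Gordon; see~\cite[Proposition 10.1]{HMT11})} If $\mX$ has i.i.d.\ $\N(0,1)$ entries, then $\E\|\mA\mX\mA'\|_2\le\|\mA\|_2\|\mA'\|_F+\|\mA\|_F\|\mA'\|_2$.
\end{fact}

\begin{lemma}\label{lem:conc}
For arbitrary labels and $n\ge\max\{d,d^{k/2}\}$,
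\[
\E\|\widehat\mM_1\widehat\mM_2^\top-\mM\mM^\top\|_2\lesssim_kB^2\big(\sqrt{d/n}+d^{k/2}/n\big).
\]
\end{lemma}
\begin{proof}
With $\mZ_i=\widehat\mM_i-\mM$, the difference equals $\mZ_1\mM^\top+\mM\mZ_2^\top+\mZ_1\mZ_2^\top$. Let $\mM_b$ be row $b$ of $\mM$. Entry $(a,b)$ of $\mZ_1\mM^\top$ is a centered average of $\cT(y)\langle\mH_k(\x),\mathbf e_a\otimes\mM_b\rangle$, so its variance is at most $B^2\|\mM_b\|_2^2/n$. Hence $\E\|\mZ_1\mM^\top\|_F^2\le B^4d/n$, and likewise for the second term.

For the third term, let $\ba^1,\dots,\ba^k$ be independent standard Gaussian vectors and $\x=k^{-1/2}\sum_l\ba^l$. Then
\begin{equation}\label{eq:dec}
\mH_k(\x)=\sqrt{k^k/k!}\;\E[\ba^1\otimes\dots\otimes\ba^k\mid\x].
\end{equation}
Indeed, both sides integrate to $\bv^{\otimes k}/\sqrt{k!}$ against $\exp(\bv\cdot\x-\|\bv\|_2^2/2)$, and these exponentials span a dense subspace of $L^2$.

Condition on the second batch. Apply Fact~\ref{fact:tools}(1) to the first batch with the seminorm $\mA\mapsto\|\mA\mZ_2^\top\|_2$, and then apply~\eqref{eq:dec} and Jensen's inequality. The random signs are absorbed by the Gaussians. Doing the same for the second batch gives
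\[
\E\|\mZ_1\mZ_2^\top\|_2\le\frac{4B^2e^k}{n^2}\,\E\|\mX^\top\mK\mX'\|_2,\qquad\mK_{ij}=\prod_{l=2}^k(\ba_i^l\cdot\bb_j^l).
\]
Here all $\ba_i^l,\bb_j^l$ are independent standard Gaussian vectors, and $\mX,\mX'\in\R^{n\times d}$ have rows $\ba_i^1$ and $\bb_j^1$. Two applications of Fact~\ref{fact:tools}(2) yield
\[
\E\|\mX^\top\mK\mX'\|_2\le2\sqrt d\,\E\|\mK\|_F+d\,\E\|\mK\|_2 .
\]
Since $\E\|\mK\|_F^2=n^2d^{k-1}$, the first summand is at most $2nd^{k/2}$. It remains to show that $\E\|\mK\|_2\lesssim_kn\max\{1,d^{k/2-1}\}$.

For $k=1$ we have $\|\mK\|_2=n$. For $k=2$ we have $\E\|\mK\|_2\le(\sqrt n+\sqrt d)^2\le4n$. For $k\ge3$, expand $\E\,\tr((\mK\mK^\top)^3)$. The term indexed by $(i_1,j_1,i_2,j_2,i_3,j_3)$ is the $(k-1)$-st power of
\[
\E\,\tr\big(\ba_{i_1}\ba_{i_1}^\top\bb_{j_1}\bb_{j_1}^\top\ba_{i_2}\ba_{i_2}^\top\bb_{j_2}\bb_{j_2}^\top\ba_{i_3}\ba_{i_3}^\top\bb_{j_3}\bb_{j_3}^\top\big).
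\]
This equals $d$ if six distinct vectors appear, and $\E\|\ba\|_2^4\le3d^2$ if five do. In every case, H\"older's inequality bounds its absolute value by $\E(\ba\cdot\bb)^6\le225d^3$. Therefore
\[
\E\|\mK\|_2^6\lesssim_kn^6d^{k-1}+n^5d^{2(k-1)}+n^4d^{3(k-1)}.
\]
The first term is at most $n^6d^{3k-6}$ because $k\ge3$. So is the third, because $n^2\ge d^3$. The second is their geometric mean.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:init}}
By Lemma~\ref{lem:conc}, Markov's inequality and Fact~\ref{fact:boost}, we have $\|\mQ-\mM\mM^\top\|_2\le\lambda^2r_0/8$ with probability at least $1-\delta/4$. By the Davis--Kahan theorem~\cite{YWS15}, for symmetric $\mA$ the sine of the angle between $\ws$ and a top eigenvector of $\lambda^2\ws(\ws)^\top+\mA$ is at most $2\|\mA\|_2/\lambda^2$. With $\alpha=\sqrt\opt/\lambda$, Lemma~\ref{lem:signal} then gives
\[
\min_\pm\theta(\bu,\pm\ws)\le\pi(2\alpha+\alpha^2+r_0/8).
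\]
This proves (a) if $\alpha\le1$, and (a) is trivial otherwise.

Under the hypothesis of (b), some $\bu'\in\{\pm\bu\}$ has $\theta(\bu',\ws)\le r_0$. If $\sigma$ is even, both $\pm\ws$ are minimizers and we are done. Otherwise~\eqref{eq:lip} gives
\[
\E[y\chi(\bu'\cdot\x)]\ge\kappa/2-\sqrt\opt-Lr_0\ge\kappa/4 .
\]
The variable $y\chi(\bu\cdot\x)$ has variance $O_\sigma(1)$ and $\chi$ is odd. So Line 5 selects $\bu'$ with probability at least $1-\delta/4$.\hfill\qed

\section{Optimization via Normalized Riemannian Gradient Steps}\label{sec:gd}

For $r\in(0,1]$ and $\rho=e^{-r^2}$, define the smoothed link and its correlation with the labels:
\[
\sigma_r(z)=\E_{u\sim\N(0,1)}\big[\sigma(\rho z+\sqrt{1-\rho^2}\,u)\big]=\sum_jc_je^{-jr^2}h_j(z),\qquad G_r(\w)=\E[y\sigma_r(\w\cdot\x)].
\]
In this section $\nabla$ is the Riemannian gradient on $\Sp$. Since $\mP_\w\x$ is centered and independent of $\w\cdot\x$,
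\begin{equation}\label{eq:grad}
\nabla G_r(\w)=\E\big[(y-\sigma(\w\cdot\x))\,\sigma_r'(\w\cdot\x)\,\mP_\w\x\big].
\end{equation}
The labels have only two moments, so we estimate this gradient through the truncated vector
\[
\g_r(\w;\x,y)=(y-\sigma(\w\cdot\x))\,\clip_M(\sigma_r'(\w\cdot\x))\,\mP_\w\x\;\one\{\|\x\|_2^2\le R\}.
\]
Here $M\ge1$ is a parameter, and $R=2d+C\log(ML/\eps)$ for a large absolute constant $C$.

\begin{algorithm}[ht]
\caption{Normalized Gradient Steps with Shrinking Smoothing}\label{alg:gd}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\eps,\delta\in(0,1/2)$; $M\ge1$; sample access to $\D$
\STATE Obtain $\w^0$ from Algorithm~\ref{alg:init}
\STATE Let $r_t=(7/8)^tr_0$, and let $T\ge0$ be the least integer with $r_T\le\sqrt\eps/(7L)$
\FOR{$t=0,\dots,T-1$}
\STATE Average $\g_{r_t}(\w^t;\x,y)$ over each of $\Theta(T-t+\log(1/\delta))$ fresh batches of size $\Theta(M^2R/r_t^2)$
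\STATE Select $\widehat\g$ among these averages by Fact~\ref{fact:boost}
\STATE $\w^{t+1}=\cos(r_t/4)\,\w^t+\sin(r_t/4)\,\widehat\g/\|\widehat\g\|_2$ \quad(set $\w^{t+1}=\w^t$ if $\widehat\g=0$)
\ENDFOR
\STATE {\bf Return:} $\w^T$
\end{algorithmic}
\end{algorithm}

\subsection{Smoothed Loss and the Sharpness Property of the Riemannian Gradient}

Recall that $\xi=y-\sigma(\ws\cdot\x)$. Put $N(\w)=\E[\xi\sigma(\w\cdot\x)]$ and $N_r(\w)=\E[\xi\sigma_r(\w\cdot\x)]$, so that
\begin{equation}\label{eq:split}
G(\w)=\sum_jc_j^2(\w\cdot\ws)^j+N(\w),\qquad G_r(\w)=\sum_jc_j^2e^{-jr^2}(\w\cdot\ws)^j+N_r(\w).
\end{equation}
We measure the effect of the noise at scale $r$ by $\beta(r)=\sqrt{\opt\cdot S(r^{-2})}$.

\begin{lemma}\label{lem:smooth}
Let $r\in(0,1]$ and $\beta=\beta(r)$. Everywhere on $\Sp$:
\begin{enumerate}
\item[(a)] $|N-N_r|\le\beta r^2$;
\item[(b)] $\|\nabla N_r\|_2^2\le\opt\sum_jjc_j^2e^{-2jr^2}$;
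\item[(c)] the Riemannian Hessian of $N_r$ has operator norm at most $2\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from Cauchy--Schwarz and $\|\sigma-\sigma_r\|^2\le\sum_jc_j^2\min\{jr^2,1\}^2=r^4S(r^{-2})$.

Let $\mA_j=\E[\xi\mH_j(\x)]$, so that $\sum_j\|\mA_j\|_F^2\le\opt$ and $N_r(\w)=\sum_jc_je^{-jr^2}\langle\mA_j,\w^{\otimes j}\rangle$. The exponential factor allows termwise differentiation. Along a unit-speed great circle $\w(s)$ we have $\langle\w(s)^{\otimes j},\w(s')^{\otimes j}\rangle=\cos^j(s-s')$. Differentiating in $s$ and $s'$ gives
\[
\Big\|\frac{\mathrm d}{\mathrm ds}\w(s)^{\otimes j}\Big\|_F^2=j,\qquad\Big\|\frac{\mathrm d^2}{\mathrm ds^2}\w(s)^{\otimes j}\Big\|_F^2=3j^2-2j .
\]
The first identity and Cauchy--Schwarz give (b). The second, together with $je^{-jr^2}\le\min\{j,r^{-2}\}$, gives $|\frac{\mathrm d^2}{\mathrm ds^2}N_r(\w(s))|\le\sqrt3\beta$. This bounds the quadratic form of the symmetric Hessian, which proves (c).
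\end{proof}

The next lemma is where the optimality of $\ws$ enters.

\begin{lemma}\label{lem:noise}
Let $r\in(0,1]$ satisfy $\beta=\beta(r)\le1/2$. For every $\w\in\Sp$, with $\theta=\theta(\w,\ws)$,
\[
\|\nabla N_r(\w)\|_2\le3L\sqrt\beta\,r+2\beta\theta\qquad\text{and}\qquad\Ls(\w)-\opt\le5L^2(\theta^2+r^2).
\]
\end{lemma}
\begin{proof}
Let $\w(s)$ be the great circle leaving $\ws$ in the direction of $\nabla N_r(\ws)$ (in any direction, if this gradient vanishes). Since $G(\w(s))\le G(\ws)$, equations~\eqref{eq:split} and~\eqref{eq:lip} give $N(\w(s))-N(\ws)\le L^2s^2/2$. By Lemma~\ref{lem:smooth}(c) and (a), for all $s>0$,
\[
s\|\nabla N_r(\ws)\|_2-\beta s^2\le N_r(\w(s))-N_r(\ws)\le L^2s^2/2+2\beta r^2 .
\]
Thus $\|\nabla N_r(\ws)\|_2\le\inf_{s>0}(L^2s+2\beta r^2/s)\le3L\sqrt\beta\,r$. Lemma~\ref{lem:smooth}(c) shows that $\|\nabla N_r\|_2$ is $2\beta$-Lipschitz in the angle, which proves the first claim.

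For the second, combine~\eqref{eq:G}, \eqref{eq:split} and Lemma~\ref{lem:smooth}(a), and integrate the first claim along the geodesic from $\ws$ to $\w$:
\[
\Ls(\w)-\opt\le L^2\theta^2+4\beta r^2+2\big(N_r(\ws)-N_r(\w)\big)\le L^2\theta^2+4\beta r^2+6L\sqrt\beta\,r\theta+2\beta\theta^2 .
\]
As $\beta\le1/2$ and $L\ge1$, this is at most $5L^2(\theta^2+r^2)$.
\end{proof}

From now on, write $\bar\Gamma=\Gamma(10^8L^4\opt)$. By~\eqref{eq:Gamma},
\begin{equation}\label{eq:beta}
\beta(r)\le10^{-4}/L^2\qquad\text{whenever }\bar\Gamma<r^2\le1 .
\end{equation}

\begin{lemma}[Sharpness]\label{lem:sharp}
Let $r\le r_0$ satisfy $r^2>\min\{\bar\Gamma,441\,\opt\}$. Suppose $\theta=\theta(\w,\ws)\in[r/2,r]$, and let $\bv=\mP_\w\ws/\sin\theta$. Then there is $a\ge0.99$ such that
\[
\|\nabla G_r(\w)-a\sin\theta\,\bv\|_2\le0.05\,ar .
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:split}, $\nabla G_r(\w)=a\sin\theta\,\bv+\nabla N_r(\w)$, where $a=\sum_jjc_j^2e^{-jr^2}\cos^{j-1}\theta$. Since $\cos\theta\ge e^{-r^2}$,
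\[
a\ge\sum_jjc_j^2e^{-2jr^2}\ge\sum_jc_j^2(1-2jr^2)=1-2L^2r^2\ge0.99 .
\]
If $r^2>\bar\Gamma$, then~\eqref{eq:beta} and Lemma~\ref{lem:noise} give $\|\nabla N_r(\w)\|_2\le0.031r\le0.05ar$. If $r^2>441\,\opt$, then Lemma~\ref{lem:smooth}(b) gives $\|\nabla N_r(\w)\|_2\le\sqrt a\,r/21\le0.05ar$.
\end{proof}

\subsection{Concentration of Gradients}

We call $\omega$ a \emph{clipping error} for $M$ if
\begin{equation}\label{eq:omega}
\|\sigma_r'-\clip_M(\sigma_r')\|\le\omega\le\frac1{100L}\qquad\text{for all }r\in[\sqrt\eps/(7L),1].
\end{equation}

\begin{lemma}[Concentration of Gradients]\label{lem:grad}
Assume~\eqref{eq:omega} and $\opt\le1/4$. Suppose that in iteration $t$ we have $\theta(\w^t,\ws)\le r_t$ and $r_t\ge100\,\omega\sqrt\opt$. Then $\|\widehat\g-\nabla G_{r_t}(\w^t)\|_2\le0.06\,r_t$ with probability at least $1-\delta2^{-(T-t)-1}$.
\end{lemma}
\begin{proof}
We drop the index $t$. By~\eqref{eq:lip}, $\|y-\sigma(\w\cdot\x)\|\le\sqrt\opt+Lr\le1$. Take a unit vector $\bu\perp\w$. Then $\bu\cdot\x$ is independent of $\w\cdot\x$, so~\eqref{eq:grad} and Cauchy--Schwarz give
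\[
\big|\bu\cdot(\E[\g_r(\w;\x,y)]-\nabla G_r(\w))\big|\le(\sqrt\opt+Lr)\,\omega+M\big(3\Pr[\|\x\|_2^2>R]\big)^{1/4}.
\]
The first term is at most $0.02r$. Since $\Pr[\|\x\|_2^2>R]\le2^{d/2}e^{-R/4}$, the second is at most $0.01r$. Also $\E\|\g_r(\w;\x,y)\|_2^2\le M^2R$. By Chebyshev's inequality, each batch average is within $0.01r$ of its mean with probability at least $3/4$. Fact~\ref{fact:boost} completes the proof.
\end{proof}

\subsection{Proof of Main Theorem}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{assm}(i)--(ii) holds, and fix a degree-$k$ witness. There are $\tau_\sigma>0$ and $C_\sigma=O(L^8)$ with the following property. If $\omega$ is a clipping error for $M$, then Algorithm~\ref{alg:gd} draws
\[
O_\sigma\Big(\Big(d^{k/2}+\frac{M^2(d+\log(M/\eps))}{\eps}\Big)\log\frac1\delta\Big)
\]
samples and runs in time polynomial in this number. With probability at least $1-\delta$:
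\begin{enumerate}
\item[(a)] $\Ls(\w^T)\le O(L^2/\lambda^2)\,\opt+\eps$;
\item[(b)] if $\opt\le\tau_\sigma$, then $\Ls(\w^T)\le\opt+\Gamma(C_\sigma\opt)+O(L^2\omega^2)\,\opt+\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
The batch sizes grow geometrically, so the loop uses $O(M^2RL^2\log(1/\delta)/\eps)$ samples. With Proposition~\ref{prop:init}, this gives the sample bound. Condition on the success of that proposition. Iteration $i$ moves by angle at most $r_i/4$, so we always have
\begin{equation}\label{eq:drift}
\theta(\w^t,\w^T)\le\sum_{i\ge t}r_i/4=2r_t .
\end{equation}

Suppose first that $\sqrt\opt>\lambda r_0/20$. By Proposition~\ref{prop:init}(a) and~\eqref{eq:drift}, $\w^T$ is within angle $60\sqrt\opt/\lambda$ of $\ws$ or $-\ws$. Also
\[
\|\sigma(\ws\cdot\x)-\sigma(-\ws\cdot\x)\|\le2\kappa=200Lr_0\le4000L\sqrt\opt/\lambda .
\]
Now~\eqref{eq:lip} and the triangle inequality give (a). We take $\tau_\sigma\le(\lambda r_0/20)^2$, so (b) is vacuous in this case.

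Suppose now that $\sqrt\opt\le\lambda r_0/20$. Let $\ws$ be the minimizer from Proposition~\ref{prop:init}(b), and put $\theta_t=\theta(\w^t,\ws)$. Define
\[
\bar r^2=10^4\omega^2\opt+\min\{\bar\Gamma,441\,\opt\}.
\]
Let $t^*$ be the first index such that $r_{t^*}\le\bar r$ or $t^*=T$. We show by induction that $\theta_t\le r_t$ for all $t\le t^*$. This holds for $t=0$. Let $t<t^*$, so that $r_t>\bar r$. If $\theta_t<r_t/2$, then $\theta_{t+1}\le3r_t/4\le r_{t+1}$.

If $\theta_t\ge r_t/2$, then Lemmas~\ref{lem:sharp} and~\ref{lem:grad} apply. Since $\sin\theta_t\ge0.49r_t$,
\[
\|\widehat\g-a\sin\theta_t\,\bv\|_2\le0.05ar_t+0.06r_t\le\tfrac14a\sin\theta_t .
\]
Hence $\widehat\g/\|\widehat\g\|_2$ is within distance $1/2$ of $\bv$. Let $s=r_t/4$. The point $\cos(s)\w^t+\sin(s)\bv$ is at angle $\theta_t-s$ from $\ws$. Its angle to $\w^{t+1}$ is at most $2\arcsin(\frac14\sin s)\le s/2$. Therefore $\theta_{t+1}\le\theta_t-s/2\le r_{t+1}$, which completes the induction. The failure probabilities from Lemma~\ref{lem:grad} sum to at most $\delta/2$.

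By~\eqref{eq:drift}, $\theta_T\le3r_{t^*}$, and so
\begin{equation}\label{eq:final}
\theta_T^2\le9\bar r^2+\frac{9\eps}{49L^2}.
\end{equation}
Since $\bar r^2\le442\,\opt$ and $\Ls(\w^T)\le2\opt+2L^2\theta_T^2$, part (a) follows.

For (b), use Claim~\ref{clm:Gamma}(a) to choose $\tau_\sigma$ so small that $50L^2\bar\Gamma\le1$. By~\eqref{eq:beta}, we may apply Lemma~\ref{lem:noise} with $r^2\downarrow\bar\Gamma$. Together with~\eqref{eq:final}, this gives
\[
\Ls(\w^T)-\opt\le5L^2(\theta_T^2+\bar\Gamma)\le50L^2\bar\Gamma+O(L^2\omega^2)\,\opt+\eps .
\]
Claim~\ref{clm:Gamma}(b) bounds the first term by $\Gamma(C_\sigma\opt)$, where $C_\sigma=(50L^2)^2\cdot10^8L^4$.
\end{proof}

It remains to choose $M$. The next corollary, with $k=k_g$, gives Theorem~\ref{thm:inf}.

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, each of the following guarantees for $\opt\le\tau_\sigma$ can be achieved together with part (a). We omit the factor $\log(1/\delta)$.
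\begin{enumerate}
\item[(1)] With $O_\sigma(d^{k/2})+\tilde O_\sigma(d/\eps)$ samples, the error is $(1+o(1))\opt+\eps$. The $o(1)$ term depends only on $\sigma$ and $\opt$, and tends to $0$ with $\opt$.
\item[(2)] If $|\sigma'|$ is bounded by a polynomial, the error is $\opt+\Gamma(C_\sigma\opt)+\eps$ with the same sample bound.
\item[(3)] Under Assumption~\ref{assm}(iii), the error is $\opt+\Gamma(C_\sigma\opt)+\eps$ with $O_\sigma(d^{k/2})+\tilde O_\sigma(d/\eps^4)$ samples.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\omega_M=\|\sigma'-\clip_M(\sigma')\|$, which decreases to $0$ as $M\to\infty$. We have $\sigma_r'(z)=\rho\,\E_u[\sigma'(\rho z+\sqrt{1-\rho^2}u)]$. Replacing $\sigma'$ by $\clip_M(\sigma')$ in this formula gives a function that is bounded by $M$ and within $\omega_M$ of $\sigma_r'$. Clipping gives the closest function bounded by $M$, so $\|\sigma_r'-\clip_M(\sigma_r')\|\le\omega_M$ for every $r$. In each part below we rescale $\eps$ by a constant at the end.

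(1) Take $M=M_0+\log(1/\eps)$, where $M_0\ge1$ and $\omega_{M_0}\le1/(100L)$. If $\opt\le\eps$, then $L^2\omega_M^2\opt\le\eps$. Otherwise $\omega_M\le\omega_{\log(1/\opt)}=o(1)$. Finally, $\Gamma(C_\sigma\opt)=o(\opt)$ by Claim~\ref{clm:Gamma}(a).

(2) Gaussian tail bounds give $\omega_M\le\sqrt\eps/(100L)$ for some $M$ polylogarithmic in $1/\eps$.

(3) Gaussian integration by parts gives $\sigma_r'(z)=\frac{\rho}{\sqrt{1-\rho^2}}\E_u[u\,\sigma(\rho z+\sqrt{1-\rho^2}u)]$. Since $\rho^2/(1-\rho^2)\le r^{-2}$, Cauchy--Schwarz and Jensen's inequality yield $\|(\sigma_r')^2\|\le\sqrt{B_4}/r^2$. As $|b-\clip_M(b)|\le b^2/M$ for all $b\in\R$, some $M=O_\sigma(\eps^{-3/2})$ has clipping error $\sqrt\eps/(100L)$.
\end{proof}

\section{Statistical Query Lower Bound}\label{sec:sq}

An SQ algorithm with tolerance $\nu$ adaptively chooses functions $q:\R^d\times\R\to[-1,1]$ and receives $\E_\D[q]$ up to an adversarial error of at most $\nu$. If $\|\sigma''\|<\infty$, then $\Gamma$ vanishes near $0$ and Theorem~\ref{thm:sq-inf} is trivial. We treat the remaining links.

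\begin{theorem}\label{thm:sq}
Suppose Assumption~\ref{assm} holds and $\|\sigma''\|=\infty$. For every integer $p\ge1$ there is $c=c(\sigma,p)>0$ such that the following holds for $\tau\in(0,c]$ and $d\ge d_0(\sigma,p,\tau)$. Consider any SQ algorithm that makes at most $2^{d^{1/4}}$ queries of tolerance $d^{-p}$ and returns $\hw\in\Sp$. There is an instance with $\opt\le\tau$, and a valid oracle for it, such that $\Ls(\hw)>\opt+\Gamma(c\tau)$ with probability at least $2/3$.
\end{theorem}

\begin{corollary}[Dichotomy]\label{cor:dich}
Suppose Assumption~\ref{assm} holds. If $\|\sigma''\|<\infty$, then for some $\tau>0$, error $\opt+\eps$ is achievable in time $\poly(d,1/\eps)$ on all instances with $\opt\le\tau$. If $\|\sigma''\|=\infty$, then there is no $\tau>0$ for which a proper SQ learner achieves this with query count and inverse tolerance $\poly(d,1/\eps)$.
\end{corollary}
\begin{proof}
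The first part follows from Corollary~\ref{cor:main}(3) and Claim~\ref{clm:Gamma}(c). For the second, let $p$ exceed the degree of the polynomial. Take $\eps=\Gamma(c\min\{\tau,c\})$, which is a positive constant, and let $d\to\infty$ in Theorem~\ref{thm:sq}.
\end{proof}

\subsection{Construction of the Noise}

Fix an integer $m\ge1$ and a real number $K\ge\max\{2m,16\}$. In this section $s=K^{-1/2}$ and $\rho=\sqrt{1-s^2}$, and $z,u$ are independent standard Gaussians. The part of $\sigma(\rho z+su)$ that we can hide has squared size
\[
\Delta^2=\E_z\Big[\min_{\deg P<m}\int_{-2}^2\big(\sigma(\rho z+su)-P(u)\big)^2\varphi(u)\,\mathrm du\Big].
\]
The first lemma compares $\Delta$ with the Hermite tail. Its proof is in Appendix~\ref{app:jackson}.

\begin{lemma}\label{lem:jackson}
$W(K)\lesssim_m\Delta^2+\sqrt{B_4}\,e^{-K/16}$.
\end{lemma}

The second turns this part into label noise that low-degree moments of $u$ cannot detect.

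\begin{lemma}[Hidden Noise]\label{lem:hide}
Suppose $\Delta>0$. There is a random index $\ell\in\{0,\dots,J\}$, for some finite $J$, and a variable $\zeta=\zeta(z,\ell)$ with the following properties. Write $P_l(z,u)=\Pr[\ell=l\mid z,u]$, $\bar P_l(z)=\E_u[P_l(z,u)]$, and $g(z,u)=\E[\zeta\mid z,u]$.
\begin{enumerate}
\item[(a)] For each $z$ and $l$, both $P_l(z,\cdot)-\bar P_l(z)$ and $g(z,\cdot)$ are orthogonal to all polynomials of degree below $m$.
\item[(b)] $\|g\|\le1$, $\ \E[g(z,u)\sigma(\rho z+su)]\ge\Delta/2$, and $\E[\zeta^2]\lesssim_m1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each fixed $z$, let $\Pi$ be the orthogonal projection, in the Gaussian $L^2$ space of $u$, onto $\{P\one_{[-2,2]}:\deg P<m\}$. Its kernel is bounded in absolute value by some $D=D(m)$. If a function is supported on $|u|\le2$, then its image under $I-\Pi$ is also supported there, and is orthogonal to all polynomials of degree below $m$.

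The function $e=(I-\Pi)(\sigma(\rho z+su)\one\{|u|\le2\})$ has norm $\Delta$. By density of simple functions, there are disjoint sets $A_1,\dots,A_J\subseteq\R\times[-2,2]$ and $g_0=\sum_{l=1}^Ja_l\one_{A_l}$ such that $\|g_0\|\le1$ and $\E[g_0e]\ge\Delta/2$. Put $\mu_l(z)=\Pr_u[(z,u)\in A_l]$ and $\alpha=1/(1+2D)$. Define
\[
P_l=\alpha\big((I-\Pi)\one_{A_l}+D\mu_l\big)\quad(l\ge1),\qquad P_0=1-\sum_{l\ge1}P_l .
\]
Since $|\Pi\one_{A_l}|\le D\mu_l$, we have $P_l\ge0$ for $l\ge1$ and $\sum_{l\ge1}P_l\le\alpha(1+2D)=1$. So the $P_l$ are probabilities, and $\bar P_l=\alpha D\mu_l$ for $l\ge1$.

Set $a_0=0$ and $\zeta=(a_\ell-\E[a_\ell\mid z])/\alpha$. Then $g=(I-\Pi)g_0$, and (a) follows. For (b), we have $\|g\|\le\|g_0\|$ and $\E[g\,\sigma(\rho z+su)]=\E[g_0e]$. Finally, $\E[\zeta^2]\le\E[a_\ell^2]/\alpha^2=D\|g_0\|^2/\alpha$.
\end{proof}

The third lemma controls the cost of rotating away from $\mathbf e_1$. For $f=\sum_jf_jh_j$, let $F(a)=\sum_jc_jf_ja^j$. Then $\E[f(x_1)\sigma(\w\cdot\x)]=F(w_1)$ for unit $\w$.

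\begin{lemma}[Flattening]\label{lem:flat}
Let $\tau_0>0$ be small enough in terms of $\sigma$, and suppose $S(K)\ge1/(2\tau_0)$. There is $f$ with
\[
\|f-\sigma\|^2\le32L^4\tau_0\qquad\text{and}\qquad\max_{[-1,1]}F\le F(\rho)+2L^2\sqrt{\tau_0W(K)} .
\]
\end{lemma}
\begin{proof}
We have $S(K)=\sum_{j\le K}j^2c_j^2+K^2W(K)$. Suppose the second summand is at least $S(K)/2$, so that $\sqrt{\tau_0W(K)}\ge1/(2K)$. Then $f=\sigma$ works, because $\max F-F(\rho)=1-F(\rho)\le L^2(1-\rho)\le L^2/K$.

Suppose instead that the first summand is at least $S(K)/2$. For $a\in(0,1)$ define
\[
\Lambda(a)=\frac{\sum_j\min\{j,K\}\,jc_j^2a^{j-1}}{\sum_jjc_j^2a^{j-1}} .
\]
This function is nondecreasing: its derivative in $\log a$ is the covariance of $j$ and $\min\{j,K\}$ under weights proportional to $jc_j^2a^{j-1}$. Since $\rho^K\ge1/2$, we have $\Lambda(\rho)\ge S(K)/(4L^2)$. Set $f_j=c_j(1-\min\{j,K\}/\Lambda(\rho))$. Then
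\[
\|f-\sigma\|^2=\frac{S(K)}{\Lambda(\rho)^2}\le\frac{16L^4}{S(K)}\le32L^4\tau_0,\qquad F'(a)=\Big(1-\frac{\Lambda(a)}{\Lambda(\rho)}\Big)\sum_jjc_j^2a^{j-1}.
\]
Thus $\rho$ maximizes $F$ on $[0,1]$. If $\sigma$ is even, then so is $F$, and we are done. Otherwise, for $a\le0$ and small $\tau_0$,
\[
F(a)\le1-\kappa^2+\|f-\sigma\|\le1-\|f-\sigma\|\le F(1)\le F(\rho).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sq}}

Let $m=8p+1$ and $\tau_0=c\tau$, where $c$ is small enough in terms of $\sigma$ and $p$.

\paragraph{Choice of Scale}
Let $K_1=1/\Gamma(2\tau_0)$ and $K_2=1/\Gamma(\tau_0)$, which are finite by Claim~\ref{clm:Gamma}(c). By continuity, $S(K_1)=1/(2\tau_0)$ and $S(K_2)=1/\tau_0$. Since $S'(K)=2KW(K)$ almost everywhere, $\int_{K_1}^{K_2}2KW(K)\,\mathrm dK=1/(2\tau_0)$. Hence some $K\in[K_1,K_2]$ satisfies
\[
W(K)\ge\frac1{4\tau_0K_2^2}+\frac1{K^3},
\]
as otherwise the integral would be at most $1/(4\tau_0)+2<1/(2\tau_0)$. Fix this $K$ and put
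\[
\mu=\sqrt{\tau_0W(K)}\ge\Gamma(\tau_0)/2 .
\]
By Claim~\ref{clm:Gamma}(a), $K\ge1/(2L^2\tau_0)$ is large. Because $W(K)\ge K^{-3}$, the exponential term in Lemma~\ref{lem:jackson} can be absorbed into the left side. Thus $\Delta^2\gtrsim_mW(K)$.

\paragraph{The Instances}
Write $\x=(z,\x')\in\R\times\R^{d-1}$. For a unit vector $\bv\in\R^{d-1}$, define $\D_\bv$ by drawing $\ell$ with probabilities $P_l(z,\bv\cdot\x')$ and setting
\[
y=f(z)+b\,\zeta(z,\ell),\qquad b=8L^2\mu/\Delta .
\]
Here $\ell$ and $\zeta$ come from Lemma~\ref{lem:hide}, and $f$ comes from Lemma~\ref{lem:flat}. None of $f,b,\zeta,J$ depends on $d$ or $\bv$. Since $b^2\lesssim_mL^4\tau_0$, we get $\opt\le\Ls(\mathbf e_1)\lesssim_mL^4\tau_0$. So $\opt\le\tau$ for small $c$.

Let $g_\bv(\x)=g(z,\bv\cdot\x')$. Under $\D_\bv$ we have $G(\w)=F(w_1)+b\,\E[g_\bv(\x)\sigma(\w\cdot\x)]$. In particular, $G((\rho,s\bv))\ge F(\rho)+4L^2\mu$. By~\eqref{eq:G} and Lemma~\ref{lem:flat}, every unit $\w$ satisfies
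\begin{equation}\label{eq:gap}
\Ls(\w)-\opt\ge4L^2\mu-2b\,\E[g_\bv(\x)\sigma(\w\cdot\x)].
\end{equation}

\paragraph{Indistinguishability}
We use the pairwise correlation argument of~\cite{FGRVX17}. Let $\nu=d^{-p}$. Suppose vectors $\psi_\bv$ in a Hilbert space have squared norms at most $A$ and pairwise inner products at most $\nu^2/2$. Then
\begin{equation}\label{eq:count}
\#\{\bv:|\langle q,\psi_\bv\rangle|>\nu\}\le4A/\nu^2\qquad\text{whenever }\|q\|\le1 .
\end{equation}
Indeed, if $n$ of these inner products have the same sign, the squared norm of the average of the corresponding vectors lies between $\nu^2$ and $A/n+\nu^2/2$.

By concentration on the sphere and a union bound, there is a set $V$ of $e^{\Omega(\sqrt d)}$ unit vectors in $\R^{d-1}$ with $|\bv\cdot\bv'|\le d^{-1/4}$ for distinct $\bv,\bv'$. Let $\D_0$ be defined like $\D_\bv$, but with $\ell$ drawn according to $\bar P_l(z)$. Every query can be viewed as a function of $(\x,\ell)$. With $\psi_\bv=P_\ell(z,\bv\cdot\x')/\bar P_\ell(z)-1$, we have $\E_{\D_\bv}[q]-\E_{\D_0}[q]=\E_{\D_0}[q\psi_\bv]$.

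Let $\widehat P_{l,j}(z)$ be the Hermite coefficients of $P_l(z,\cdot)$. Then $\sum_j\widehat P_{l,j}(z)^2=\E_u[P_l^2]\le\bar P_l(z)$. Omitting terms with $\bar P_l(z)=0$, Lemma~\ref{lem:hide}(a) gives
\[
\big|\E_{\D_0}[\psi_\bv\psi_{\bv'}]\big|=\Big|\E_z\sum_{l=0}^J\sum_{j\ge m}\frac{\widehat P_{l,j}(z)^2}{\bar P_l(z)}(\bv\cdot\bv')^j\Big|\le(J+1)|\bv\cdot\bv'|^m .
\]
In the same way, $|\E[g_\bv g_{\bv'}]|\le|\bv\cdot\bv'|^m$. For large $d$ we have $(J+1)d^{-m/4}\le\nu^2/2$. So~\eqref{eq:count} applies to both families, with $A=J+1$.

Fix the randomness of the algorithm, answer each query by its mean under $\D_0$, and let $\hw$ be the output. By~\eqref{eq:count}, the following holds for all but $4(J+1)d^{2p}(2^{d^{1/4}}+1)=o(|V|)$ vectors $\bv\in V$: every answer is valid for $\D_\bv$, and $|\E[g_\bv(\x)\sigma(\hw\cdot\x)]|\le\nu$. For these $\bv$ and large $d$, inequality~\eqref{eq:gap} gives
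\[
\Ls(\hw)-\opt\ge4L^2\mu-2b\nu>2\mu\ge\Gamma(c\tau).
\]
Let the oracle for $\D_\bv$ return the mean under $\D_0$ whenever that answer is valid, and the true mean otherwise. Averaging over the randomness of the algorithm shows that, for some $\bv$, the last display holds with probability $1-o(1)$.\hfill\qed

\begin{thebibliography}{WZDD24}
\small
\bibitem[BGJ21]{BGJ21} G.~Ben Arous, R.~Gheissari, and A.~Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{JMLR}, 2021.
\bibitem[CM20]{CM20} S.~Chen and R.~Meka. Learning polynomials in few relevant dimensions. \emph{COLT}, 2020.
\bibitem[DCB26]{DCB26} S.~Das, S.~Chatterjee, and J.~Batra. Convex basins in single-index model loss landscapes: Applications to robust recovery under strong adversarial corruption. arXiv:2605.29497.
\bibitem[DGK$^+$20]{DGKKS20} I.~Diakonikolas, S.~Goel, S.~Karmalkar, A.~Klivans, and M.~Soltanolkotabi. Approximation schemes for ReLU regression. \emph{COLT}, 2020.
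\bibitem[DIKR25]{DIKR25} I.~Diakonikolas, G.~Iakovidis, D.~M.~Kane, and L.~Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.
\bibitem[DKK$^+$21]{DKKTZ21} I.~Diakonikolas, D.~M.~Kane, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. \emph{COLT}, 2021.
\bibitem[DKPZ21]{DKPZ21} I.~Diakonikolas, D.~M.~Kane, T.~Pittas, and N.~Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals. \emph{COLT}, 2021.
\bibitem[DKS17]{DKS17} I.~Diakonikolas, D.~M.~Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem[DKTZ22]{DKTZ22} I.~Diakonikolas, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Learning a single neuron with adversarial label noise via gradient descent. \emph{COLT}, 2022.
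\bibitem[DKZ20]{DKZ20} I.~Diakonikolas, D.~M.~Kane, and N.~Zarifis. Near-optimal SQ lower bounds for agnostically learning halfspaces and ReLUs under Gaussian marginals. \emph{NeurIPS}, 2020.
\bibitem[DL93]{DL93} R.~DeVore and G.~Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem[DLB25]{DLB25} A.~Damian, J.~D.~Lee, and J.~Bruna. The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.
\bibitem[DNGL23]{DNGL23} A.~Damian, E.~Nichani, R.~Ge, and J.~D.~Lee. Smoothing the landscape boosts the signal for SGD: Optimal sample complexity for learning single index models. \emph{NeurIPS}, 2023.
\bibitem[DPLB24]{DPLB24} A.~Damian, L.~Pillaud-Vivien, J.~D.~Lee, and J.~Bruna. Computational-statistical gaps in Gaussian single-index models. \emph{COLT}, 2024. arXiv:2403.05529.
\bibitem[FGR$^+$17]{FGRVX17} V.~Feldman, E.~Grigorescu, L.~Reyzin, S.~Vempala, and Y.~Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{J.~ACM}, 2017.
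\bibitem[GGK20]{GGK20} S.~Goel, A.~Gollakota, and A.~Klivans. Statistical-query lower bounds via functional gradients. \emph{NeurIPS}, 2020.
\bibitem[Gof77]{Gof77} J.-L.~Goffin. On convergence rates of subgradient optimization methods. \emph{Math.\ Programming}, 1977.
\bibitem[HMT11]{HMT11} N.~Halko, P.-G.~Martinsson, and J.~Tropp. Finding structure with randomness. \emph{SIAM Review}, 2011.
\bibitem[HS16]{HS16} D.~Hsu and S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 2016.
\bibitem[KKKS11]{KKKS11} S.~Kakade, A.~Kalai, V.~Kanade, and O.~Shamir. Efficient learning of generalized linear and single index models with isotonic regression. \emph{NeurIPS}, 2011.
\bibitem[KS09]{KS09} A.~Kalai and R.~Sastry. The Isotron algorithm: High-dimensional isotonic regression. \emph{COLT}, 2009.
\bibitem[LT91]{LT91} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
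\bibitem[LWY26]{LWY26} Z.~Liu, Z.~Wang, and Y.~Yan. A proper SQ PTAS for agnostic learning of arbitrarily biased ReLUs. arXiv:2612.46328.
\bibitem[MM18]{MM18} M.~Mondelli and A.~Montanari. Fundamental limits of weak recovery with applications to phase retrieval. \emph{COLT}, 2018.
\bibitem[WZDD23]{WZDD23} P.~Wang, N.~Zarifis, I.~Diakonikolas, and J.~Diakonikolas. Robustly learning a single neuron via sharpness. \emph{ICML}, 2023.
\bibitem[WZDD24]{WZDD24} P.~Wang, N.~Zarifis, I.~Diakonikolas, and J.~Diakonikolas. Sample and computationally efficient robust learning of Gaussian single-index models. \emph{NeurIPS}, 2024. arXiv:2411.05708.
\bibitem[WZDD25]{WZDD25} P.~Wang, N.~Zarifis, I.~Diakonikolas, and J.~Diakonikolas. Robustly learning monotone single-index models. \emph{NeurIPS}, 2025. arXiv:2508.04670.
\bibitem[YWS15]{YWS15} Y.~Yu, T.~Wang, and R.~Samworth. A useful variant of the Davis--Kahan theorem for statisticians. \emph{Biometrika}, 2015.
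\bibitem[ZT15]{ZT15} Q.~Zheng and R.~Tomioka. Interpolating convex and non-convex tensor decompositions via the subspace norm. \emph{NeurIPS}, 2015.
\bibitem[ZWDD25]{ZWDD25} N.~Zarifis, P.~Wang, I.~Diakonikolas, and J.~Diakonikolas. Robustly learning monotone generalized linear models via data augmentation. \emph{COLT}, 2025. arXiv:2502.08611.
\end{thebibliography}

\appendix
\section*{Appendix}

\paragraph{Organization}
Appendix~\ref{app:assm} constructs witnesses and proves Claim~\ref{clm:Gamma}. Appendix~\ref{app:prior} discusses the closest earlier results. Appendix~\ref{app:jackson} proves Lemma~\ref{lem:jackson}, and Appendix~\ref{app:ptas} proves Theorem~\ref{thm:ptas}.

\section{Remarks on the Assumptions}\label{app:assm}

Any nonconstant link can be centered and normalized by applying one affine map to both $\sigma$ and $y$. Assumption~\ref{assm}(iii) is used only in Corollary~\ref{cor:main}(3) and Section~\ref{sec:sq}. Derivatives are understood in the weak sense, so $\|\sigma''\|<\infty$ means $\sum_jj^2c_j^2<\infty$.

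\paragraph{Witnesses}
Bounded Lipschitz functions are dense in the $L^2$ space of the law of $\sigma(z)$. So one of them has nonzero inner product with $\E[h_{k_g}(z)\mid\sigma(z)]$, and a multiple of it is a degree-$k_g$ witness. For degree $k^*$, take $\cT=\mathrm{sign}(c_{k^*})\,\clip_B$, with $B$ so large that $\|\sigma-\clip_B(\sigma)\|\le|c_{k^*}|/2$.

\begin{proof}[Proof of Claim~\ref{clm:Gamma}]
The function $S$ is continuous and nondecreasing, with $S(1)=1$. So a positive supremum in~\eqref{eq:Gamma} is attained.

(a) Since $\min\{j,K\}^2/K\le j$, we have $S(K)/K\le L^2$, and $S(K)/K\to0$ by dominated convergence. If $\tau S(K)\ge1$, then $1/K\le\tau S(K)/K\le L^2\tau$. In particular $K\to\infty$ as $\tau\to0$, so $1/K=o(\tau)$.

(b) Apply $S(K/A)\ge S(K)/A^2$ with $K=1/\Gamma(\tau)$. The case $\Gamma(\tau)=0$ is trivial.

(c) This follows from $\sup_KS(K)=\sum_jj^2c_j^2$.

(d) We have $S(K)=1+\int_1^K2aW(a)\,\mathrm da=\Theta(K^{2-s})$.
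\end{proof}

\paragraph{Links with a Kink}
For the ReLU, the leaky ReLU and $|z|$, the distribution $\sigma''$ is a nonzero multiple of the point mass at $0$. For $j\ge2$, the coefficient $c_j$ is therefore proportional to $h_{j-2}(0)/\sqrt{j(j-1)}$. We have $h_{2i+1}(0)=0$ and $h_{2i}(0)^2=\binom{2i}{i}4^{-i}$, so $c_j^2=\Theta(j^{-5/2})$ for even $j$. Hence $W(K)=\Theta(K^{-3/2})$ and $\Gamma(\tau)=\Theta(\tau^2)$.

\section{Comparison with Prior Work}\label{app:prior}

\subsection{Comparison with~\cite{WZDD24}}
The two-stage plan, a spectral warm start followed by gradient steps on the sphere, comes from that paper. There the tensor is unfolded into a nearly square matrix, which causes the ceiling in $d^{\lceil k^*/2\rceil}$. Its second stage keeps only the lowest Hermite term of the link, whereas approaching $\opt$ requires the higher terms as well.

Theorem~\ref{thm:main} also retains the earlier ratio at all noise levels. With the degree-$k^*$ witness, part (a) gives error $O(L^2/c_{k^*}^2)\opt+\eps$ from $O_\sigma(d^{k^*/2})+\tilde O_\sigma(d/\eps)$ samples. With the degree-$k_g$ witness, the ratio for large $\opt$ is $O(L^2/\lambda^2)$, which may be a larger constant.

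\subsection{Comparison with Other Robust Learners}
For monotone links, \cite{ZWDD25,WZDD25} obtain error $C\,\opt+\eps$ with a universal $C>1$. They allow discontinuous links, and~\cite{WZDD25} allows an unknown link. We treat neither case.

The approximation schemes of~\cite{DGKKS20,LWY26} concern ReLUs. The second covers arbitrary biases and networks of fixed size, which lie outside Problem~\ref{prob}. Both give excess error $\eta\,\opt$ at a polynomial cost whose degree depends on $\eta$. For the ReLU link in Problem~\ref{prob}, we obtain excess error $O(\opt^2)$ from $\tilde O(d/\eps)$ samples.

The multi-index learner of~\cite{DIKR25} tolerates adversarial labels and uses an analogue of the generative exponent. It is improper, and its cost is $d^{O(m)}2^{\poly(1/\eps)}$ for moments of degree $m$. Finally, \cite{DCB26} use convex basins of the square loss for non-monotone links. Their goal is parameter recovery when a fraction of the samples is corrupted, which is a different noise model.

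\subsection{Comparison with~\cite{DPLB24,DLB25}}
These papers achieve sample complexity $O(d^{\max\{1,k_g/2\}})$ for SIMs when the label depends on $\x$ only through the hidden direction. In addition, \cite[Section 3]{DPLB24} shows that an algorithm making polynomially many $\mathrm{VSTAT}(n)$ queries needs $n=\Omega(d^{k_g/2})$ to find a vector with constant correlation to $\ws$. For clean labels we have $\Ls(\w)\ge2(1-|\w\cdot\ws|)$, so this lower bound applies to Problem~\ref{prob}. In this sense the term $d^{k_g/2}$ in Theorem~\ref{thm:inf} is optimal.

\section{Proof of Lemma~\ref{lem:jackson}}\label{app:jackson}

We glue local polynomial approximations, as in the classical proofs of Jackson-type inequalities (see~\cite{DL93}).

For $i\in\mathbb Z$, let $I_i=[(i-1)s,(i+1)s]$, and call $i$ \emph{inner} if $|i|\le K$. An inner interval has length $2s$ and lies in $[-2/s,2/s]$. So on it, both $\varphi(a)$ and $\varphi(a/\rho)$ are within absolute constant factors of $\varphi(is)$. For inner $i$, let $Q_i$ be the polynomial of degree below $m$ that minimizes $\int_{I_i}(\sigma-Q_i)^2\,\mathrm da$. For all other $i$, let $Q_i=0$. Put $e_i^2=\int_{I_i}(\sigma-Q_i)^2\varphi$.

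\paragraph{Local Errors}
Let $i$ be inner and $\rho z\in I_i$. As $u$ ranges over $[-2,2]$, the point $\rho z+su$ covers $I_i$. So the minimum in the definition of $\Delta^2$ is at least $\frac{\varphi(2)}{s}\int_{I_i}(\sigma-Q_i)^2\,\mathrm da$. Also $\Pr[\rho z\in I_i]\gtrsim s\varphi(is)$, and almost every point lies in at most two intervals. Hence $\sum_{i\text{ inner}}e_i^2\lesssim\Delta^2$.

The other intervals lie in $\{|a|\ge\sqrt K/2\}$. By Cauchy--Schwarz, they contribute at most
\[
2\,\E[\sigma(z)^2\one\{|z|\ge\sqrt K/2\}]\lesssim\sqrt{B_4}\,e^{-K/16}.
\]
It therefore suffices to show that $W(K)\lesssim_m\sum_ie_i^2$.

\paragraph{Gluing}
Fix a smooth $\phi\ge0$ supported in $[-1,1]$ whose integer translates sum to $1$. Let $\phi_i(a)=\phi(a/s-i)$ and $\tilde\sigma=\sum_i\phi_iQ_i$, which is smooth and compactly supported. By Jensen's inequality, $\|\sigma-\tilde\sigma\|^2\le\sum_ie_i^2$.

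On $I_i\cap I_{i+1}$ we have $\tilde\sigma=Q_i+\phi_{i+1}(Q_{i+1}-Q_i)$. The $m$-th derivative of $Q_i$ vanishes, and $\tilde\sigma=0$ there unless $i$ or $i+1$ is inner. Rescale the interval to unit length, and use the equivalence of norms on polynomials of degree below $m$. This gives
\[
\int_{I_i\cap I_{i+1}}(\tilde\sigma^{(m)})^2\varphi\lesssim_ms^{-2m}\int_{I_i\cap I_{i+1}}(Q_{i+1}-Q_i)^2\varphi\le2K^m(e_i^2+e_{i+1}^2).
\]
Thus $\|\tilde\sigma^{(m)}\|^2\lesssim_mK^m\sum_ie_i^2$. Let $\tilde c_j$ be the Hermite coefficients of $\tilde\sigma$. Since $K\ge2m$,
\[
\|\tilde\sigma^{(m)}\|^2=\sum_jj(j-1)\cdots(j-m+1)\,\tilde c_j^2\ge(K/2)^m\sum_{j>K}\tilde c_j^2 .
\]
We conclude that $W(K)\le2\|\sigma-\tilde\sigma\|^2+2\sum_{j>K}\tilde c_j^2\lesssim_m\sum_ie_i^2$.\hfill\qed

\section{Proof of Theorem~\ref{thm:ptas}}\label{app:ptas}

Run the algorithm of Corollary~\ref{cor:main}(1) with failure probability $\delta/2$, and call its output $\w'$. There is $\tau_1=\tau_1(\sigma,\eta)\in(0,1)$ such that $\Ls(\w')\le(1+\eta)\opt+\eps$ whenever $\opt\le\tau_1$. For larger $\opt$, constant accuracy is enough, and we reach it with the dimension reduction idea of~\cite{DKKTZ21}. Put $\gamma=\eta\tau_1/40$ and $Y=1+\sqrt\opt$, so that $\|y\|\le Y$. Choose an integer $J\ge1$ with $W(J)\le\gamma^2/4$. The algorithm does not need to know $Y$.

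\paragraph{Estimating the Objective}
Let $\mC_j=\E[y\mH_j(\x)]$, and stack $\mH_1(\x),\dots,\mH_J(\x)$ into one vector $\mH$. Then $\E\|\mH\|_2^2\le Jd^J$. Consider the vector $y\mH\one\{\|\mH\|_2^2\le R'\}$, whose second moment is at most $Y^2R'$. By Gaussian hypercontractivity, every unit linear functional of $\mH$ has $L^4$ norm at most $3^{J/2}$. So the truncation changes the mean by at most $3^{J/2}Y(Jd^J/R')^{1/4}$.

Take $R'=O_{J,\gamma}(d^J)$ and apply Fact~\ref{fact:boost} to batch averages. From $O_{J,\gamma}(d^J\log(1/\delta))$ samples, with probability at least $1-\delta/2$, we obtain symmetric tensors with $\sum_{j\le J}\|\widehat\mC_j-\mC_j\|_F^2\le\gamma^2Y^2/4$. By Cauchy--Schwarz and the choice of $J$, the function $\widehat G(\w)=\sum_{j\le J}c_j\langle\widehat\mC_j,\w^{\otimes j}\rangle$ satisfies $|\widehat G-G|\le\gamma Y$ on $\Sp$.

\paragraph{Reducing the Dimension}
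The positive semidefinite matrix $\sum_{j\le J}\mat(\widehat\mC_j)\mat(\widehat\mC_j)^\top$ has trace at most $4Y^2$. Let $q=\lceil16J^4/\gamma^2\rceil$. Let $U\subseteq U'$ be the spans of its top $q$ and top $q+1$ eigenvectors, or all of $\R^d$ if $d\le q$. For unit $\w$ with projection $\w_U$, a telescoping sum and the symmetry of $\widehat\mC_j$ give
\[
|\langle\widehat\mC_j,\w^{\otimes j}-\w_U^{\otimes j}\rangle|\le j\,\|\mat(\widehat\mC_j)^\top(\w-\w_U)\|_2\le2jY/\sqrt q .
\]
Hence $|\widehat G(\w)-\widehat G(\w_U)|\le\gamma Y/2$.

Some unit vector in $U'$ has the same projection onto $U$ as $\ws$, and at this vector $G\ge G(\ws)-3\gamma Y$. By~\eqref{eq:lip}, $G$ is $LY$-Lipschitz in the angle. Let $\w''$ maximize $\widehat G$ over an angular $(\gamma/L)$-net of the unit sphere of $U'$. This net has constant size, and $\widehat G(\w'')\ge G(\ws)-5\gamma Y$.

\paragraph{Selection}
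Return $\w''$ if $\widehat G(\w'')>\widehat G(\w')+4\gamma$, and return $\w'$ otherwise. If $\opt\le\tau_1$, then $Y\le2$, so we return $\w''$ only when $G(\w'')>G(\w')$. The guarantee for $\w'$ is therefore preserved.

If $\opt>\tau_1$, the output satisfies $G(\hw)\ge\widehat G(\w'')-4\gamma-\gamma Y\ge G(\ws)-10\gamma Y$. In this case $Y\le2\opt/\tau_1$. By~\eqref{eq:G}, the excess error is at most $20\gamma Y\le\eta\,\opt$.\hfill\qed

\end{document}
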